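\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\step}{\hspace*{0.5cm}}

\title{A Second-order Bound with Blocks of Excess Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider prediction with expert advice and strengthen the second-order regret bounds of ML-Prod and Squint, which charge the square of the excess loss in every round. In our bounds the rounds may be grouped into blocks, in hindsight and separately for each expert. A block inside which the regret never rises by more than $u$ costs $O(u^2\ln\ln u)$, however long it is, and no block costs more than it did before. We prove that the order $u^2\ln\ln u$ is optimal, already for two experts. As a first application we bound the regret on losses that cancel out over time, and exhibit a loss sequence on which Squint has regret $\Omega(\sqrt{T})$ while our algorithm has bounded regret. Other applications include an improvement for small drawdowns and a concentration inequality for martingales.
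\end{abstract}

\section{Introduction}

A learner combines the advice of $K\geq 2$ experts over rounds $t=1,2,\ldots$ At round $t$ it picks a probability vector $(p_{1,t},\ldots,p_{K,t})$. The losses $\ell_{k,t}\in[0,1]$ of the experts are then revealed, and the learner pays $\hl_t=\sum_k p_{k,t}\ell_{k,t}$. We write $r_{k,t}=\hl_t-\ell_{k,t}$ for its excess loss over expert $k$. For an interval $B$ of rounds, also called a \emph{block}, let
\[
R_k(B)=\sum_{t\in B}r_{k,t}
\qquad\text{and}\qquad
V_k(B)=\sum_{t\in B}r_{k,t}^2\,.
\]
When $B=\{1,\ldots,T\}$ we write $R_{k,T}$ and $V_{k,T}$. The regret $R_{k,T}$ is of order $\sqrt{T\ln K}$ in the worst case \citep{CL06}. Second-order bounds, which go back to \citet{CMS07}, replace $T$ by a sum of squares.

\paragraph{Bounds with squared excess losses}
\citet[Theorem~1]{GSE14} showed that their algorithm ML-Prod, run with a prior $\pi$ on the experts and learning rates $\eta_k\leq1/2$, guarantees
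\begin{equation}\label{eq:mlprod}
R_{k,T}\leq\frac{1}{\eta_k}\ln\frac{1}{\pi_k}+\eta_kV_{k,T}\,.
\end{equation}
By tuning the rates online they obtained a main term of order $\sqrt{V_{k,T}\ln K}$, up to a factor $\ln\ln T$; see also \citet{W17}. \citet[Lemma~1]{KE15} put a prior $\gamma$ on the rate instead. Their algorithm Squint maintains
\begin{equation}\label{eq:squintpot}
\sum_{k=1}^K\pi_k\int\exp\bigl(\eta R_{k,T}-\eta^2V_{k,T}\bigr)\dd\gamma(\eta)\leq1\,.
\end{equation}
Throughout, a subscript $q$ denotes an average over the experts under a probability vector $q$, as in $R_{q,T}=\sum_kq_kR_{k,T}$. For a suitable $\gamma$, inequality~\eqref{eq:squintpot} gives, for all $q$ at once \citep[see also][]{Kblog},
\begin{equation}\label{eq:squint}
R_{q,T}=O\Bigl(\sqrt{\Lambda\,V_{q,T}}+\Lambda\Bigr),
\qquad\text{where}\quad\Lambda=\KL(q\,\|\,\pi)+\ln\ln(16+V_{q,T})\,.
\end{equation}

To our knowledge, \eqref{eq:squint} is still the best published order for a bound of this type. \citet{MKE19} extended it to an unknown loss range. \citet{O26} removed the iterated logarithm from the version with $T$ in place of $V_{q,T}$. Other works use sums of squares that are not comparable to $V_{k,T}$ in general: squared errors of loss predictions \citep{CLW21}, or squared excess losses averaged over the experts \citep{FHPQW26,L26}. All these bounds square first and sum afterwards. They therefore take no account of cancellation between rounds, which occurs for instance when one expert is better by day and another by night. We will see that on such data the actual regret of Squint can grow like $\sqrt T$.

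\paragraph{Blocks of excess losses}
We measure a block by the largest regret suffered on one of its subintervals (the empty one included),
\[
U_k(B)=\max_{I\subseteq B}R_k(I)\geq0\,,
\]
and we define
\begin{equation}\label{eq:Q}
Q_{k,T}=\min_{\cP}\sum_{B\in\cP}\min\Bigl\{V_k(B),\ \psi\bigl(U_k(B)\bigr)\Bigr\},
\qquad
\psi(u)=1601\,(u+2)^2\ln\bigl(2+\log_2(u+2)\bigr).
\end{equation}
Here $\cP$ ranges over all partitions of $\{1,\ldots,T\}$ into blocks. The partition may depend on $k$ and on the whole sequence, and it may mix blocks of very different sizes. We always have $Q_{k,T}\leq V_{k,T}$, and $Q_{k,T}$ can stay bounded while $V_{k,T}$ grows linearly.

Our main result is that \emph{$V$ can be replaced by $Q$ in \eqref{eq:mlprod}, \eqref{eq:squintpot} and \eqref{eq:squint}}. Section~\ref{sec:fixed} proves this for the first two, with unchanged constants. Section~\ref{sec:adapt} proves it for the third, and shows that no algorithm can achieve it with a function $o(u^2\ln\ln u)$ in place of $\psi$. We have not tried to optimize the numerical factor in $\psi$, so the gain shows only on long blocks.

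Like $V_{k,T}$, the quantity $Q_{k,T}$ depends on the learner. Section~\ref{sec:cancel} therefore gives, for the same algorithm, a bound in terms of the losses alone, and uses it to separate our algorithm from Squint. Section~\ref{sec:other} contains further consequences.

Several of our tools are borrowed. The multiplicative update is that of \citet{GSE14}, and mixing it over learning rates is the iProd scheme of \citet{KE15}. Dyadic grids of rates, from which rates that have become too large are dropped, appear in \citet{EK16} and \citet{MKE19}. We detect rises of the regret with the cumulative sum statistic of \citet{P54}. Earning the quadratic variation of a path by betting against its displacement is a standard device in game-theoretic probability \citep[see, e.g.,][]{V08}. Finally, $\psi$ is the large-scale analogue of the function that governs the weak variation of Brownian paths \citep{T72}. What we add is the multi-scale clock of the next section and the learning rates attached to it.

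\section{A block bound for given learning rates}
\label{sec:fixed}

We equip each expert with a clock, which accumulates squared excess losses but stops whenever the regret has failed to rise for too long. We describe it for a generic sequence $r_1,r_2,\ldots\in[-1,1]$ and drop the index $k$.

\paragraph{The clock}
Each \emph{scale} $j=1,2,\ldots$ has a height $c_j$ and an allowance $A_j$,
\[
c_j=2^j,\qquad A_j=200\,c_j^2\ln(j+1)\geq138\,c_j^2\,,
\]
and a state $(x_{j,t},v_{j,t})$ that starts at $(x_{j,0},v_{j,0})=(1,0)$. Scale $j$ is \emph{saturated} in round $t$ if $v_{j,t-1}\geq A_j$. In round $t$ the clock advances by
\[
z_t=\begin{cases}r_t^2&\text{if no scale is saturated,}\\0&\text{otherwise.}\end{cases}
\]
Each scale then computes $x'_{j,t}=\max\{1,\,x_{j,t-1}+r_t\}$ and sets
\[
(x_{j,t},v_{j,t})=\begin{cases}(x'_{j,t},\ v_{j,t-1}+z_t)&\text{if }x'_{j,t}\leq c_j-1,\\(1,0)&\text{otherwise.}\end{cases}
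\]
In the second case we say that scale $j$ is reset. The resets cut time into \emph{$j$-epochs}, a reset round being the last round of a \emph{completed} epoch. Note that $1\leq x_{j,t}\leq c_j-1$ and $x'_{j,t}\leq c_j$. We write $Z(B)=\sum_{t\in B}z_t$ and $Z_T=\sum_{t\leq T}z_t$.

\paragraph{The effective learning rates}
Let $\varepsilon_j=1/(j(j+2))$, so that $\sum_j\varepsilon_j=3/4$, and let
\[
\theta_{j,t}=\vartheta_j(v_{j,t}),\qquad\text{where}\quad
\vartheta_j(v)=\min\Bigl\{1,\ \varepsilon_j\bigl(\e^{v/(100c_j^2)}-1\bigr)\Bigr\}.
\]
Since $1+1/\varepsilon_j=(j+1)^2$, scale $j$ is saturated in round $t$ if and only if $\theta_{j,t-1}=1$.

Given a nominal rate $\eta\in(0,1/2]$, call scale $j$ \emph{fine} if $\eta c_j\leq1/8$ and \emph{coarse} otherwise. Round $t$ is \emph{paused} for $\eta$ if a coarse scale is saturated in it. The effective rate is
\begin{equation}\label{eq:rate}
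f_t(\eta)=\begin{cases}0&\text{if round $t$ is paused,}\\[2pt]
\displaystyle\eta-2\eta^2\sum_{j\text{ fine}}\theta_{j,t-1}\,x_{j,t-1}&\text{otherwise.}\end{cases}
\end{equation}
It depends only on $r_1,\ldots,r_{t-1}$. Geometric summation gives
\begin{equation}\label{eq:geom}
\sum_{j\text{ fine}}c_j\leq\frac1{4\eta},\qquad
\sum_{j\text{ fine}}c_j^2\leq\frac1{48\eta^2},\qquad
\sum_{j\text{ coarse}}\frac1{c_j}\leq16\,\eta,\qquad
\sum_{j\text{ coarse}}\frac1{c_j^2}\leq\frac{256}{3}\eta^2 .
\end{equation}
By the first inequality, $f_t(\eta)\in[\eta/2,\eta]$ in rounds that are not paused. We write $Z_k(B)$, $Z_{k,T}$ and $f_{k,t}(\eta)$ for the quantities computed from $r_{k,1},r_{k,2},\ldots$

\begin{algorithm}[ht]
\caption{Prod with a block clock (Block-Prod)}
\label{alg:fixed}
\smallskip
\emph{Parameters}: a prior $\pi$ with positive entries; for each $k$, a probability distribution $\gamma_k$ on $(0,1/2]$\\
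\emph{Initialization}: $w_{k,0}(\eta)=1$ for all $k$ and $\eta$

\smallskip
\emph{In round} $t=1,2,\ldots$\\
\step 1. play $p_{k,t}\propto\pi_k\int f_{k,t}(\eta)\,w_{k,t-1}(\eta)\dd\gamma_k(\eta)$, or $p_{k,t}=\pi_k$ if all these integrals vanish\\
\step 2. compute the excess losses $r_{k,t}$ and advance the clocks\\
\step 3. set $w_{k,t}(\eta)=w_{k,t-1}(\eta)\bigl(1+f_{k,t}(\eta)\,r_{k,t}\bigr)$
\smallskip
\end{algorithm}

\begin{theorem}\label{th:fixed}
For every loss sequence in $[0,1]^K$ and every $T$, Algorithm~\ref{alg:fixed} satisfies $Z_{k,T}\leq Q_{k,T}\leq V_{k,T}$ for all $k$, and
\begin{equation}\label{eq:pot}
\sum_{k=1}^K\pi_k\int\exp\bigl(\eta R_{k,T}-\eta^2Z_{k,T}\bigr)\dd\gamma_k(\eta)\leq1\,.
\end{equation}
In particular, if each $\gamma_k$ is a point mass at some $\eta_k\leq1/2$, then for all $k$,
\[
R_{k,T}\leq\frac1{\eta_k}\ln\frac1{\pi_k}+\eta_kQ_{k,T}\,.
\]
\end{theorem}

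With $\gamma_k=\gamma$, inequality~\eqref{eq:pot} implies~\eqref{eq:squintpot}. Every consequence of \eqref{eq:mlprod} or \eqref{eq:squintpot} thus holds for Block-Prod with the same constants.

The proof has two parts: the clock is slow, and yet it pays for the second-order term of the update.

\begin{lemma}\label{lm:clock}
Every block $B$ contained in a $j$-epoch has $U(B)\leq c_j-1$ and $Z(B)\leq A_j+1$. Every completed $j$-epoch contains an interval $I$ with $R(I)>c_j-2$. Consequently, every block $B$ satisfies
\[
Z(B)\leq\min\bigl\{V(B),\ \psi(U(B))\bigr\}.
\]
\end{lemma}

\begin{proof}
By induction, $x'_{j,t}-1$ is the largest value of $R(I)$ over the intervals $I$ that are empty or that end at $t$ and lie in the current $j$-epoch. This value is always at most $c_j-1$, and it exceeds $c_j-2$ at a reset. Within an epoch the clock advances only while $v_{j,t-1}<A_j$, and then by at most $1$. This proves the first two claims.

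Clearly $Z(B)\leq V(B)$. Let $u=U(B)$ and $j=\lceil\log_2(u+2)\rceil$. As $u\leq c_j-2$, the block $B$ contains no completed $j$-epoch, so it meets at most two $j$-epochs. Since $c_j\leq2(u+2)$,
\[
Z(B)\leq2(A_j+1)\leq1600\,(u+2)^2\ln\bigl(2+\log_2(u+2)\bigr)+2\leq\psi(u)\,.\qedhere
\]
\end{proof}

The second part rests on the identity $-2xr=r^2-\bigl((x+r)^2-x^2\bigr)$. Up to a telescoping term, the correction in~\eqref{eq:rate} earns $\eta^2\theta_{j,t-1}r_t^2$ per round at a fine scale $j$. At saturation this refunds the whole second-order term, so the clock may stop. At a coarse scale the same correction could make the rate negative, and we pause instead. A \emph{pause} is a maximal interval of paused rounds in $\{1,\ldots,T\}$. Items (ii) and (iii) below will only be used for Section~\ref{sec:cancel}.

\begin{lemma}\label{lm:weights}
Fix $\eta\in(0,1/2]$ and $T\geq1$, and write $f_t=f_t(\eta)$.
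\begin{enumerate}
\item[(i)] We have $\sum_{t=1}^T\ln(1+f_tr_t)\geq\eta R_T-\eta^2Z_T$.
\item[(ii)] There are at most $\eta^2Z_T$ pauses.
\item[(iii)] If the interval $I$ contains no paused round, then
\[
\sum_{t\in I}\ln(1+f_tr_t)\geq\eta\Bigl(R(I)-\frac{U(I)+1}{2}-\eta Z(I)\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi_{j,t}=\theta_{j,t}\bigl(c_j^2-x_{j,t}^2\bigr)$ and $\Phi_t=\sum_{j\text{ fine}}\Phi_{j,t}$. Then $\Phi_0=0$, and $0\leq\eta^2\Phi_t\leq1/48$ by~\eqref{eq:geom}.

\emph{One scale in one round.} Abbreviate $x=x_{j,t-1}$, $x'=x'_{j,t}$, $\theta=\theta_{j,t-1}$ and $\theta'=\vartheta_j(v_{j,t-1}+z_t)$. Using $\e^y-1\leq2y$ on $[0,1]$, we get
\[
0\leq c_j^2(\theta'-\theta)\leq c_j^2(\theta+\varepsilon_j)\bigl(\e^{z_t/(100c_j^2)}-1\bigr)\leq\theta z_t+\frac{\varepsilon_jz_t}{50}\,.
\]
Next, $\Phi_{j,t}\leq\theta'(c_j^2-x'^2)$. This is an equality if there is no reset. If there is one, the left-hand side is $0$ and $x'\leq c_j$. Since $0\leq x+r_t\leq x'$, it follows that
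\[
\Phi_{j,t}\leq\theta\bigl(c_j^2-(x+r_t)^2\bigr)+c_j^2(\theta'-\theta),
\]
and therefore
\begin{equation}\label{eq:onescale}
-2\theta xr_t\geq\Phi_{j,t}-\Phi_{j,t-1}+\theta\,(r_t^2-z_t)-\frac{\varepsilon_jz_t}{50}\,.
\end{equation}

\emph{Rounds that are not paused.} In such a round, either $z_t=r_t^2$ or some fine scale has $\theta_{j,t-1}=1$. In both cases, summing~\eqref{eq:onescale} over the fine scales gives
\[
f_tr_t\geq\eta r_t+\eta^2\bigl(\Phi_t-\Phi_{t-1}+r_t^2-z_t-0.02\,z_t\bigr).
\]
We have $\ln(1+y)\geq y-0.8\,y^2$ for $y\geq-1/2$: the difference has its only local minima at $-1/2$ and $0$, and is nonnegative at both. As $0\leq f_t\leq\eta$ and $r_t^2\geq z_t$, we obtain
\begin{equation}\label{eq:oneround}
\ln(1+f_tr_t)\geq\eta r_t+\eta^2(\Phi_t-\Phi_{t-1})-0.82\,\eta^2z_t\,.
\end{equation}

\emph{Pauses.} Let $P$ be a pause. Assign to it a coarse scale $j$ that is saturated in its last round. The clock does not advance during $P$, so scale $j$ is saturated in all rounds of $P$, and $P$ lies in a single $j$-epoch $E$. Within $E$ the clock advanced by at least $A_j$ before $P$ began. The scale stays saturated until $E$ ends, so $P$ contains the last round of $E\cap\{1,\ldots,T\}$. Hence distinct pauses with the same scale lie in distinct epochs, and at most $Z_T/A_j$ pauses are assigned to scale $j$. By~\eqref{eq:geom}, the number of pauses is at most $\frac{256}{3\cdot138}\eta^2Z_T$, which proves (ii).

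On $P$ the left-hand side of~\eqref{eq:oneround} vanishes. By Lemma~\ref{lm:clock} and because $\eta c_j>1/8$, the right-hand side sums over $P$ to at most $\eta c_j+1/48\leq\frac76\eta c_j$. Over all pauses this amounts to at most
\[
\frac76\,\eta Z_T\sum_{j\text{ coarse}}\frac{c_j}{A_j}\leq\frac76\cdot\frac{16}{138}\,\eta^2Z_T\leq0.14\,\eta^2Z_T\,.
\]
Summing over all rounds, we find $\sum_{t\leq T}\ln(1+f_tr_t)\geq\eta R_T+\eta^2\Phi_T-0.96\,\eta^2Z_T$, which proves (i).

\emph{Intervals.} Let $I=\{s+1,\ldots,t\}$ and $u=U(I)$. In the rounds of $I$ up to and including the first reset of scale $j$, the value of $x'_j$ is at most $x_{j,s}+u$. If scale $j$ is not reset in $I$, then $\theta_{j,t}\geq\theta_{j,s}$, so that
\[
\Phi_{j,s}-\Phi_{j,t}\leq\theta_{j,s}\bigl(x_{j,t}^2-x_{j,s}^2\bigr)\leq2c_ju\,.
\]
If it is reset, then $x_{j,s}+u>c_j-1$, so that $\Phi_{j,s}-\Phi_{j,t}\leq c_j^2-x_{j,s}^2\leq2c_j(u+1)$. By~\eqref{eq:geom} we get $\Phi_s-\Phi_t\leq(u+1)/(2\eta)$. Summing~\eqref{eq:oneround} over $I$ proves (iii).
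\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
The clock is additive over blocks, so summing the bound of Lemma~\ref{lm:clock} over a partition gives $Z_{k,T}\leq Q_{k,T}$. Let $W_t=\sum_k\pi_k\int w_{k,t}\dd\gamma_k$. By steps 1 and 3, the increment $W_t-W_{t-1}$ is a multiple of $\sum_kp_{k,t}r_{k,t}=0$. Thus $W_T=1$, and \eqref{eq:pot} follows from Lemma~\ref{lm:weights}(i).
\end{proof}

\section{Algorithm and bounds without tuning}
\label{sec:adapt}

\subsection{A grid of learning rates (adaptive version of Block-Prod)}

We now use the rates $\eta_i=2^{-i}$ for $i\geq1$, and retire a rate once the clock shows that it is too large. Retirement is not needed for Theorem~\ref{th:adapt}, but it lets the same algorithm satisfy the bound of Section~\ref{sec:cancel}.

\begin{algorithm}[ht]
\caption{Block-Prod on a grid of learning rates (Adapt-Block-Prod)}
\label{alg:adapt}
\smallskip
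\emph{Parameter}: a prior $\pi$ with positive entries\\
\emph{Initialization}: $w_{k,i,0}=\pi_k/(i(i+1))$ and $\Theta_{k,i}=4\ln(1/w_{k,i+1,0})$ for all $k$ and $i\geq1$

\smallskip
\emph{In round} $t=1,2,\ldots$\\
\step 0. if $\eta_i^2Z_{k,t-1}>\Theta_{k,i}$, the pair $(k,i)$ is \emph{retired} and $f_{k,i,t}=0$; otherwise $f_{k,i,t}=f_{k,t}(\eta_i)$\\
\step 1. play $p_{k,t}\propto\sum_if_{k,i,t}\,w_{k,i,t-1}$\\
\step 2. compute the excess losses $r_{k,t}$ and advance the clocks\\
\step 3. set $w_{k,i,t}=w_{k,i,t-1}\bigl(1+f_{k,i,t}\,r_{k,t}\bigr)$
\smallskip
\end{algorithm}

In any given round, pairs with $i$ large enough are neither paused nor retired, so all $p_{k,t}$ are well defined and positive.

\begin{theorem}\label{th:adapt}
For every loss sequence in $[0,1]^K$, every $T$ and every probability vector $q$, Algorithm~\ref{alg:adapt} satisfies
\[
R_{q,T}\leq\frac3{\sqrt2}\sqrt{\Lambda\,Q_{q,T}}+2\Lambda\,,
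\qquad\text{where}\quad
\Lambda=\KL(q\,\|\,\pi)+\ln2+2\ln\bigl(2+\log_4(1+Q_{q,T})\bigr).
\]
The same holds with the smaller quantity $Z_{q,T}$ in place of $Q_{q,T}$ throughout.
\end{theorem}

If an upper bound $T$ on the number of rounds is known, all proofs go through with the indices $i$ and $j$ restricted to be at most $1+\lceil\log_2T\rceil$. The sums in~\eqref{eq:rate} for the various rates are partial sums of one sequence, so a round then takes $O(K\ln T)$ operations.

\begin{proof}
The bound is increasing in $Q_{q,T}$, so it suffices to prove the version with $Z_{q,T}$. As before, $\sum_{k,i}w_{k,i,t}=1$ for all $t$.

Fix $k$, and call $i$ \emph{live} if $\eta_i^2Z_{k,T}\leq\Theta_{k,i}$. A live index has not been retired, so Lemma~\ref{lm:weights}(i) gives
\begin{equation}\label{eq:live}
w_{k,i,0}\exp\bigl(\eta_iR_{k,T}-\eta_i^2Z_{k,T}\bigr)\leq w_{k,i,T}\leq1\,.
\end{equation}
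Only finitely many indices are not live. If there are any, let $m$ be the largest. Then~\eqref{eq:live} for $i=m+1$ yields
\[
R_{k,T}\leq\frac{\Theta_{k,m}}{2\eta_m}+\frac{\eta_m}{2}Z_{k,T}\leq\eta_mZ_{k,T}\,,
\]
so that $\eta_iR_{k,T}-\eta_i^2Z_{k,T}\leq0$ for all $i\leq m$. Adding up the live and the other indices, we get
\[
\sum_{k,i}w_{k,i,0}\exp\bigl(\eta_iR_{k,T}-\eta_i^2Z_{k,T}\bigr)\leq2\,.
\]
By Jensen's inequality, $\sum_kq_ky_k\leq\KL(q\,\|\,\pi)+\ln\sum_k\pi_k\e^{y_k}$ for all real $y_k$. Hence, for every $i\geq1$,
\begin{equation}\label{eq:grid}
\eta_iR_{q,T}-\eta_i^2Z_{q,T}\leq\KL(q\,\|\,\pi)+\ln\bigl(2i(i+1)\bigr).
\end{equation}

Write $Z=Z_{q,T}$. For $i\leq1+\log_4(1+Z)$, inequality~\eqref{eq:grid} gives $R_{q,T}\leq\Lambda/\eta_i+\eta_iZ$. If $Z\leq4\Lambda$, we take $i=1$ and get $R_{q,T}\leq2\Lambda+\sqrt{\Lambda Z}$. Otherwise some $\eta_i$ is within a factor $\sqrt2$ of $\sqrt{\Lambda/Z}<1/2$. Its index is admissible, because $4^i\leq2Z/\Lambda\leq2Z$, and it gives $R_{q,T}\leq(\sqrt2+1/\sqrt2)\sqrt{\Lambda Z}$.
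\end{proof}

\subsection{Optimality of the cost of a block}

One might hope to charge a block only the square of $U_k(B)$. This is impossible, even if the overhead $\ln\ln T$ for tuning is granted. Let $Q^\varphi_{k,T}$ be defined as in~\eqref{eq:Q}, with a function $\varphi$ in place of $\psi$.

\begin{theorem}\label{th:lower}
Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\varphi(u)=o(u^2\ln\ln u)$ as $u\to\infty$, and let $K=2$. For every algorithm and every $C>0$, there are a loss sequence in $\{0,1\}^2$, a round $T$ and an expert $k$ such that
\begin{equation}\label{eq:lower}
R_{k,T}>C\sqrt{Q^\varphi_{k,T}\,\ln\ln(16+T)}+C\ln\ln(16+T)\,.
\end{equation}
\end{theorem}

The proof is in Section~\ref{app:lower}. Against random losses the regret is a time-changed Brownian motion, and almost all of a long Brownian path can be covered by intervals on which its oscillation is unusually small.

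\begin{remark}
Nor can $U_k(B)$ be replaced by $|R_k(B)|$. To see this, close a block whenever its regret exceeds $1$. When a block is closed, the total cost so far would be at most $\psi(2)R_{k,T}$, and a bound of the form of Theorem~\ref{th:adapt} would give $R_{k,T}=O(\ln K+\ln\ln T)$ for the uniform prior. In other rounds the regret is at most $1$ above its value at the previous closing. This contradicts the worst-case rate $\sqrt{T\ln K}$.
\end{remark}

\section{First application: losses that cancel out over time}
\label{sec:cancel}

The \emph{spread} of a block is the largest advantage of one expert over another on a subinterval,
\[
S(B)=\max_{k,k'}\ \max_{I\subseteq B}\ \sum_{t\in I}(\ell_{k,t}-\ell_{k',t})\,.
\]
It depends on the losses only. A learner whose weights are constant on $B$ has $U_k(B)\leq S(B)$. A learner that keeps moving towards the latest winner may lose a little at every oscillation, and its $U_k(B)$ can be much larger. The next theorem limits this effect for Adapt-Block-Prod.

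\begin{theorem}\label{th:spread}
Let $\Lambda_T=\ln K+\ln\ln(16+T)$. There is a numerical constant $C$ such that Algorithm~\ref{alg:adapt} with the uniform prior satisfies, for every loss sequence in $[0,1]^K$, all $T$ and $k$, and every partition $\cP$ of $\{1,\ldots,T\}$ into blocks,
\[
R_{k,T}\leq C\sqrt{\Lambda_T\sum_{B\in\cP}\min\bigl\{V_k(B),\ \psi(S(B))\bigr\}}
+C\ln(KT)\sqrt{\Lambda_T\,K\max_{B\in\cP}\psi(S(B))}\,.
\]
Moreover, if all blocks have spread at most $s$, then $\sup_TR_{k,T}$ is bounded by a constant that depends only on $K$ and $s$.
\end{theorem}

We do not know whether the factor $\sqrt K$ in the second term is needed. That term involves only the worst block, and not the number of blocks.

For an example, suppose that $\ell_{k,t}=m_t+s_{k,t}+e_{k,t}$. Here $m_t$ is common to all experts, the seasonal terms satisfy $|\sum_{t\in I}s_{k,t}|\leq a$ on all intervals for some $a\geq1$, and the $e_{k,t}\in[-\delta,\delta]$ are arbitrary, with $0<\delta\leq1$. Blocks of length $\lceil a/\delta\rceil$ have spread at most $6a$. Up to logarithmic factors, the regret is therefore at most
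\[
\sqrt{a\,\delta\,T}+a\sqrt K\,.
\]
The algorithm knows neither $a$ nor $\delta$, and the seasonal terms need not be periodic or predictable.

The idea of the proof is as follows. If, inside a block, the regret against one expert rises by much more than the spread, then it rises against all experts. By Lemma~\ref{lm:weights}(iii), all weights with a small enough rate then increase. The total weight is constant, so some other pair $(k,i)$ must lose weight, and each pair can do so only a few times before it is retired. Section~\ref{app:spread} gives the details.

\paragraph{Comparison with Squint}
With two experts, a uniform $\pi$ and a prior density $g$ on the rates, Squint plays
\[
p_{k,t+1}\propto\int_0^{1/2}\eta\,\exp\bigl(\eta R_{k,t}-\eta^2V_{k,t}\bigr)\,g(\eta)\dd\eta\,.
\]
The next result covers the uniform, CV and improper priors of \citet{KE15}, for which $g(\eta)$ is proportional to $1$, to $1/(\eta\ln^2\eta)$ and to $1/\eta$ respectively. It is proved in Section~\ref{app:squint}.

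\begin{proposition}\label{pr:squint}
Suppose that $\eta\,g(\eta)$ is positive and nondecreasing on $(0,1/2]$. There is an infinite loss sequence in $[0,1]^2$, all of whose blocks have spread at most $2$, on which Squint has regret $\Omega(\sqrt T)$ against both experts.
\end{proposition}

On this sequence the regret of Adapt-Block-Prod is bounded by a numerical constant, by Theorem~\ref{th:spread}.

\section{Other applications}
\label{sec:other}

\subsection{Improvement for small drawdowns}

\citet[Theorem~9]{GSE14} deduce from their bound a regret of order $\sqrt{\sum_t(\ell_{k,t}-\hl_t)_+}$, up to logarithmic factors. This counts every round in which the learner beats expert $k$. With $Q_{k,T}$ we may count only the intervals on which it does so by more than a margin $c$. Let
\[
D_{k,T}(c)=\max\sum_m\bigl(-R_k(I_m)-c\bigr)_+\,,
\]
where the maximum is over all families of disjoint intervals $I_m\subseteq\{1,\ldots,T\}$. This is the downward truncated variation of the regret \citep{Lo11}. It is at most $\sum_t(\ell_{k,t}-\hl_t)_+$ for all $c\geq0$.

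\begin{theorem}\label{th:drawdown}
Suppose that the regret of an algorithm satisfies $R_{k,T}\leq\Xi_1\sqrt{Q_{k,T}}+\Xi_2$ with $\Xi_1,\Xi_2\geq0$. Then for all $c\geq1$, with $h(c)=\psi(2c+1)/c=O\bigl(c\ln\ln(16c)\bigr)$,
\[
R_{k,T}\leq2\,\Xi_1\sqrt{h(c)\bigl(D_{k,T}(c)+2c\bigr)}+\Xi_1^2\,h(c)+2\,\Xi_2\,.
\]
\end{theorem}

For instance, if Adapt-Block-Prod with the uniform prior never gains more than $c$ on expert $k$ over an interval, then $R_{k,T}=O\bigl(\Lambda_T\,c\ln\ln(16c)\bigr)$. On the sequence built for Proposition~\ref{pr:squint}, Squint has $D_{k,T}(4)=0$ and regret $\Omega(\sqrt T)$. So Squint does not satisfy the bound of Theorem~\ref{th:adapt}, even up to logarithmic factors.

\begin{proof}
We may assume $R_{k,T}\geq0$. Go through the rounds and close the current block $B$ as soon as $U_k(B)>2c$. This produces $n$ closed blocks and a possibly empty last block $I_{n+1}$, all with $U_k\leq2c+1$. The $m$-th closed block consists of a possibly empty interval $I_m$ followed by an interval with regret above $2c$. Thus
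\[
R_{k,T}\geq2cn+\sum_{m=1}^{n+1}R_k(I_m)\geq(n-1)\,c-D_{k,T}(c)\,,
\]
and $Q_{k,T}\leq(n+1)\,\psi(2c+1)\leq h(c)\bigl(R_{k,T}+D_{k,T}(c)+2c\bigr)$. We insert this into the assumption, split the square root, and use $2\,\Xi_1\sqrt{h(c)R_{k,T}}\leq R_{k,T}+\Xi_1^2h(c)$.
\end{proof}

\subsection{Confidences, and a concentration inequality}

When the experts report confidences $I_{k,t}\in[0,1]$, the reduction of \citet[Section~4]{GSE14} runs a standard algorithm on modified losses in $[0,1]$, whose excess losses equal $I_{k,t}(\hl_t-\ell_{k,t})$. Theorems~\ref{th:adapt} and~\ref{th:drawdown} involve the excess losses only. They therefore hold for the confidence regret, with $r_{k,t}=I_{k,t}(\hl_t-\ell_{k,t})$ in all definitions.

Lemma~\ref{lm:weights} also gives a self-normalized deviation bound, in which the blocks may be chosen after seeing the data.

\begin{theorem}
Let $r_t\in[-1,1]$ be adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[r_t\mid\mathcal F_{t-1}]\leq0$. Define $Q_T$ from $(r_t)$ by~\eqref{eq:Q}, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $T$,
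\[
\sum_{t=1}^Tr_t\leq\frac3{\sqrt2}\sqrt{\Lambda\,Q_T}+2\Lambda\,,
\qquad\text{where}\quad\Lambda=\ln\frac2\delta+2\ln\bigl(2+\log_4(1+Q_T)\bigr).
\]
\end{theorem}

\begin{proof}
The rates $f_t(\eta_i)$ are predictable and lie in $[0,1/2]$. Hence $\sum_i\frac1{i(i+1)}\prod_{t\leq T}\bigl(1+f_t(\eta_i)r_t\bigr)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality it never exceeds $1/\delta$, with probability at least $1-\delta$. On this event Lemma~\ref{lm:weights}(i) gives~\eqref{eq:grid} with $\ln(1/\delta)$ in place of $\KL(q\,\|\,\pi)$, and we conclude as for Theorem~\ref{th:adapt}.
\end{proof}

\appendix

\section{Remaining proofs}

\subsection{Proof of Theorem~\ref{th:lower}}
\label{app:lower}

Let $\beta$ be a standard Brownian motion. We use three classical results.
\begin{itemize}
\item \citep{C48} Almost surely, $\liminf_{s\to\infty}\sqrt{(\ln\ln s)/s}\,\max_{s'\leq s}|\beta(s')|=\pi/\sqrt8$.
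\item \citep{DE56} As $m\to\infty$, $(2\ln\ln m)^{-1/2}\max_{i=1,\ldots,m}\beta(i)/\sqrt i\to1$ in probability.
\item \citep{K68} Let $F(a,b)$, for integers $0\leq a<b$, be nonnegative integrable random variables. Assume that their joint law is invariant under the shift $(a,b)\mapsto(a+1,b+1)$, and that $F(a,b)\leq F(a,m)+F(m,b)$ for $a<m<b$. Then $F(0,m)/m$ converges almost surely.
\end{itemize}

\paragraph{Step 1: Brownian paths have cheap partitions}
Let $\omega(a,b)$ be the maximum minus the minimum of $\beta$ on $[a,b]$. Define
\[
F(a,b)=\min\sum_i\varphi\bigl(1+\omega(m_{i-1},m_i)\bigr),
\]
where the minimum is over all subdivisions $a=m_0<m_1<\cdots<m_l=b$ by integers. As $\varphi$ grows at most polynomially, Kingman's theorem applies. By Chung's theorem and $2\pi/\sqrt8<3$, there are almost surely infinitely many integers $m$ with $1+\omega(0,m)\leq3\sqrt{m/\ln\ln m}$. Along these,
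\[
F(0,m)\leq\varphi\bigl(3\sqrt{m/\ln\ln m}\bigr)=o(m)\,.
\]
Since $F(0,m)/m$ converges, it tends to $0$ almost surely.

\paragraph{Step 2: embedding the regret}
We may assume that the algorithm is deterministic, by conditioning on its randomization. Draw the loss vectors independently and uniformly from $\{(0,1),(1,0)\}$, and fix $k$. Then $r_{k,t}=\sigma_t\xi_t$, where $\sigma_t=1-p_{k,t}$ is determined by the past and the $\xi_t=1-2\ell_{k,t}$ are independent random signs.

We realize this process as follows. Let $\tau_0=0$, let $\tau_t$ be the first time $s\geq\tau_{t-1}$ with $|\beta(s)-\beta(\tau_{t-1})|=\sigma_t$, and let $\xi_t$ be the sign of that increment. If $\sigma_t=0$, use an independent coin for $\xi_t$. Then $R_{k,t}=\beta(\tau_t)$. The exit time of $\beta$ from $(-1,1)$ has mean $1$ and variance $2/3$, so $\tau_t-V_{k,t}$ is a martingale whose variance at time $n$ is at most $n$.

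\paragraph{Step 3: a round that violates the bound}
Each of the following events has probability tending to $1$ as $n\to\infty$.
\begin{enumerate}
\item[(a)] $|\tau_n-V_{k,n}|<n/8$. This follows from Chebyshev's inequality.
\item[(b)] $F(0,\lceil s\rceil)\leq s/(4C^2)$ for all $s\geq\sqrt n$. This follows from Step 1.
\item[(c)] $\beta(s)\geq\sqrt{s\ln\ln n}$ for some $s\in[\sqrt n,\,n/8]$. This follows from the Darling--Erd\H{o}s theorem with $m=\lfloor\sqrt n/8\rfloor$, after rescaling time by $\sqrt n$.
\end{enumerate}
Suppose that all three hold and that $V_{k,n}\geq n/4$. Take $s$ as in (c). Then $\tau_n>s$, so the last $T$ with $\tau_T\leq s$ satisfies $T<n$ and
\[
R_{k,T}\geq\beta(s)-1\geq\sqrt{s\ln\ln n}-1\,.
\]
Take a subdivision that achieves $F(0,\lceil s\rceil)$, and group the rounds $t\leq T$ according to the first interval $[m_{i-1},m_i]$ that contains $\tau_t$. The groups are blocks. If $I=\{t,\ldots,t'\}$ lies in the $i$-th group, then
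\[
R_k(I)=r_{k,t}+\beta(\tau_{t'})-\beta(\tau_t)\leq1+\omega(m_{i-1},m_i)\,.
\]
Hence $Q^\varphi_{k,T}\leq F(0,\lceil s\rceil)\leq s/(4C^2)$, and the right-hand side of~\eqref{eq:lower} is at most
\[
\tfrac12\sqrt{s\ln\ln(16+n)}+C\ln\ln(16+n)\,.
\]
Since $s\geq\sqrt n$, this is smaller than $R_{k,T}$ for large $n$.

So, for each $k$, the probability that $V_{k,n}\geq n/4$ while \eqref{eq:lower} fails for all $T\leq n$ tends to $0$. This statement concerns the law of the losses only. Finally, $r_{1,t}^2+r_{2,t}^2=p_{2,t}^2+p_{1,t}^2\geq1/2$, so $V_{k,n}\geq n/4$ always holds for some $k$. With probability tending to $1$, inequality~\eqref{eq:lower} therefore holds for some $k$ and some $T\leq n$. \qed

\subsection{Proof of Theorem~\ref{th:spread}}
\label{app:spread}

Fix $T$ and $\cP$, and let
\[
\overline S=\max_{B\in\cP}S(B),\qquad\overline Z=\max_kZ_{k,T},\qquad\lambda=\ln\bigl(K(2+\overline S+\overline Z)\bigr).
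\]
All constants hidden in $O(\cdot)$ are numerical. We will show that for every $k$,
\begin{equation}\label{eq:clockspread}
Z_{k,T}=O\Biggl(\sum_{B\in\cP}\min\bigl\{V_k(B),\ \psi(S(B))\bigr\}+K\lambda^2\,\psi(\overline S)\Biggr).
\end{equation}
Since $\overline S,\overline Z\leq T$, we have $\lambda=O(\ln(KT))$, and the first claim follows from Theorem~\ref{th:adapt} applied with $Z_{k,T}$. (Its additive term $2\Lambda=O(\Lambda_T)$ is absorbed by the second term of the claim.) For the second claim, take the partition with a single block. Then~\eqref{eq:clockspread} gives
\[
\overline Z=O\Bigl(K\psi(s)\ln^2\bigl(K(2+s+\overline Z)\bigr)\Bigr),
\]
which bounds $\overline Z$ in terms of $K$ and $s$ only. Theorem~\ref{th:adapt} then bounds the regret.

\paragraph{Step 1: common rises are rare}
Fix a scale $j$ whose height $c=c_j$ lies between $16$ and $16(\overline S+2)$. Call an interval $I\subseteq\{1,\ldots,T\}$ a \emph{common rise} at scale $j$ if
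\[
R_k(I)\geq\tfrac78c\qquad\text{and}\qquad U_k(I)+1\leq\tfrac98c\qquad\text{for all }k.
\]
We claim that any family of disjoint common rises at scale $j$ has $O(K\lambda^2)$ members.

Say that the pair $(k,i)$ is \emph{active} in round $t$ if it is neither paused nor retired. Its weight does not change in the other rounds. If it is active throughout a common rise $I$, then by Lemma~\ref{lm:weights}(iii) the logarithm of its weight changes over $I$ by at least
\[
\eta_i\bigl(\tfrac5{16}c-\eta_iZ_k(I)\bigr),
\]
which is positive when $\eta_iZ_k(I)\leq c/4$.

A pair with $2^i>1+\overline Z$ has $\eta_i^2Z_{k,T}\leq\eta_iZ_{k,T}<1$. Up to round $T$ it is thus never retired and, by Lemma~\ref{lm:weights}(ii), never paused. Its weight strictly increases over every common rise. The total weight is constant, so for each common rise $I$ some pair with $2^i\leq1+\overline Z$ loses weight over $I$. For this pair, one of the following holds:
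\begin{enumerate}
\item[(a)] it is active in some rounds of $I$ but not in all of them;
\item[(b)] it is active throughout $I$, and $\eta_iZ_k(I)>c/4$.
\end{enumerate}
There are $O(K\lambda)$ pairs with $2^i\leq1+\overline Z$, and each has $\Theta_{k,i}=O(\lambda)$. Fix one of them, and let $T'\leq T$ be the last round in which it is not retired. Then $\eta_i^2Z_{k,T'}\leq\Theta_{k,i}+1$.

By Lemma~\ref{lm:weights}(ii), the pair has at most $\Theta_{k,i}+1$ pauses up to round $T'$. It therefore switches between active and inactive at most $2\Theta_{k,i}+3$ times. Summing over the pairs, case (a) accounts for $O(K\lambda^2)$ members of the family.

The members for which (b) holds are disjoint and lie in $\{1,\ldots,T'\}$. Their number is at most
\[
\frac{4\eta_iZ_{k,T'}}{c}\leq\frac{4(\Theta_{k,i}+1)}{\eta_i\,c}\,.
\]
Moreover $Z_k(I)\leq\psi(2c)$ by Lemma~\ref{lm:clock}, so (b) requires $1/\eta_i<4\psi(2c)/c$. Summing the geometric series over these $i$, and then over $k$, case (b) accounts for $O\bigl(K\lambda\,\psi(2c)/c^2\bigr)$ members. As $\psi(2c)/c^2=O(\lambda)$ in the range of $c$ considered, the claim follows.

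\paragraph{Step 2: bounding the clock}
Fix $k$. For $B\in\cP$, let $j(B)$ be the smallest scale with $c_j\geq8(S(B)+2)$. This scale is in the range of Step 1, and $A_{j(B)}+1=O\bigl(\psi(S(B))\bigr)$. Let $n(B)$ be the number of completed $j(B)$-epochs of expert $k$ that are contained in $B$. The block meets at most $n(B)+2$ such epochs, completed or not, so Lemma~\ref{lm:clock} gives
\begin{equation}\label{eq:perblock}
Z_k(B)\leq\min\bigl\{V_k(B),\ 2(A_{j(B)}+1)\bigr\}+n(B)\,(A_{j(B)}+1)\,.
\end{equation}

Write $c=c_{j(B)}$. By Lemma~\ref{lm:clock}, each of the $n(B)$ epochs contains an interval $I$ with $R_k(I)>c-2$ and $U_k(I)\leq c-1$. On any subinterval of $B$, the regrets against two experts differ by at most $S(B)\leq c/8-2$. Hence $I$ is a common rise at scale $j(B)$. These intervals are disjoint, so Step 1 gives $\sum_{B:\,j(B)=j}n(B)=O(K\lambda^2)$ for each $j$. The allowances grow geometrically, and therefore
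\[
\sum_{B\in\cP}n(B)\,(A_{j(B)}+1)=O\bigl(K\lambda^2\,\psi(\overline S)\bigr).
\]
Summing~\eqref{eq:perblock} over $\cP$ proves~\eqref{eq:clockspread}. \qed

\subsection{Proof of Proposition~\ref{pr:squint}}
\label{app:squint}

We specify the differences $d_t=\ell_{2,t}-\ell_{1,t}\in[-1,1]$ and take $\ell_{2,t}=(d_t)_+$ and $\ell_{1,t}=(-d_t)_+$. Let $b_t=p_{1,t}-p_{2,t}$. In round $t$,
\[
R_1-R_2\ \text{ changes by }d_t,\qquad
R_1+R_2\ \text{ by }-b_td_t,\qquad
V_1-V_2\ \text{ by }-b_td_t^2 .
\]
The sequence consists of periods of three rounds with differences $(u,\,-1,\,1-u)$, where $u\in(0,1)$ depends on the period. The partial sums of the $d_t$ then lie in $[-1,1]$, so every block has spread at most $2$. We maintain by induction that $R_1=R_2\geq0$ and $V_1=V_2$ between periods.

\paragraph{Restoring the symmetry}
Consider period $n$. In its first round $b_t=0$. Let $b'$ and $b''$ be the values of $b_t$ in its second and third rounds; they are continuous functions of $u\in[0,1]$. At the end of the period $R_1=R_2$ and
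\[
V_2-V_1=b'+b''(1-u)^2 .
\]
At equal values of $V$, Squint gives strictly more weight to the expert with the larger $R$. So for $u=0$ we have $b'=0$ and $b''<0$, and for $u>0$ we have $b'>0$. The displayed quantity is thus negative at $u=0$ and positive at $u=1$. We choose $u\in(0,1)$ at which it vanishes. Then $b'>0>b''$, and over the period $R_1+R_2$ increases by
\begin{equation}\label{eq:gain}
b'+|b''|\,(1-u)>0\,.
\end{equation}
This completes the induction.

\paragraph{The increase per period}
Let $\bar\eta(R,V)$ be the mean of the probability density on $(0,1/2]$ that is proportional to $\eta\,g(\eta)\,\e^{\eta R-\eta^2V}$. The values used by Squint in period $n$ satisfy $R\geq-2$ and $V\leq3n$. For these, the ratio of this density to $\e^{-2\eta-3n\eta^2}$ is nondecreasing in $\eta$. Therefore
\[
\bar\eta(R,V)\geq\frac{\int_0^{1/2}\eta\,\e^{-2\eta-3n\eta^2}\dd\eta}{\int_0^{1/2}\e^{-2\eta-3n\eta^2}\dd\eta}
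\geq\frac{\e^{-1}(1-\e^{-3/4})/(6n)}{\frac12\sqrt{\pi/(3n)}}=\frac{\kappa}{\sqrt n}
\]
for a numerical constant $\kappa>0$.

Suppose that one expert has values $(R,V)$ and the other $(R+\rho,V+\nu)$, with $\nu\geq0$ and $\rho-\nu/2\geq1/4$. Since $\e^{\eta\rho-\eta^2\nu}\geq1+\eta/4$ on $(0,1/2]$, the ratio of their weights is at least $1+\bar\eta(R,V)/4$. Hence $|b_t|\geq\bar\eta/(8+\bar\eta)\geq\kappa/(9\sqrt n)$.

If $u\geq1/4$, this applies to the second round of the period, with $\rho=u$ and $\nu=0$. If $u<1/4$, it applies to the third round, with $\rho=1-u$ and $\nu=b'\leq1$. In both cases \eqref{eq:gain} is at least $\kappa/(12\sqrt n)$. Summing over the periods gives
\[
R_{1,3n}=R_{2,3n}\geq\frac{\kappa\sqrt n}{24}\,,
\]
which proves the proposition.

Finally, both regrets increase over every period, and an interval consists of whole periods and at most four further rounds. So $R_k(I)\geq-4$ for all intervals $I$, that is, $D_{k,T}(4)=0$, as stated in Section~\ref{sec:other}. \qed

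\end{document}
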